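# Sign Conflicts Set the Number of Domains for Disentanglement with an ℓ1 Sparse Mixing Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results for sparse mixing procedures usually assume an estimator with the fewest edges, while implementations penalize the ℓ1 norm of the decoder Jacobian. We ask how many domains make the ℓ1 penalty itself correct, when each latent variable is measured in units of its shift between domains. The answer depends on the signs of the Jacobian. If these signs are constant, the true model is a global minimizer for all distributions with given shift directions exactly when no domain pushes an observed variable in two opposite directions. The number of domains needed for disentanglement is therefore at least one plus the balanced chromatic number of a signed graph. This bound is attained whenever every latent variable has a pure child, and also for random graphs with no pure children. Without sign conflicts, two domains then identify any number of latent variables, whatever the strengths of the edges. The same graph with other signs can need $n+1$ domains. We also identify the invariant content and the joint distribution across domains.

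## 1 Introduction

Disentangled representation learning seeks the latent variables $z\in\mathbb R^n$ behind observations $x=g(z)$. Independence does not determine them when $g$ is nonlinear (Hyvärinen & Pajunen, 1999). One remedy is to observe several domains, classically $2n+1$ of them (Hyvärinen et al., 2019; Kong et al., 2022). Another is to assume that each observed variable has few latent parents (Moran et al., 2022; Zheng et al., 2022). Li et al. (2025) combine the two and argue that sparsity can replace some of the domains.

The theory and the method of Li et al. use different estimators. The theory concerns a decoder with a minimal number of edges, and needs at least three domains for component-wise identification. The method minimizes an ℓ1 norm of the Jacobian, and is applied to images from two domains. The difference matters, because the ℓ1 norm depends on the sizes of the entries. An entangled decoder can profit by shrinking a few strong edges and creating many weak ones. This leads to our question:

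*How many domains, and which ones, make the ℓ1 constraint disentangle over all nonlinear decoders?*

We show that what counts is cancellation. Once normalized by the domain shifts, the penalty measures the total motion that the latent variables cause in the observed variables during a translation between domains. The data fix the net motion. If the true latent variables never work against each other, total and net motion agree, and no decoder can do better. If they do work against each other, then for suitable domains a decoder gains by merging them.

The latent variables must therefore be divided among the domains into groups without conflicts. This is a coloring problem on a signed graph. Under a graphical condition that gives uniqueness, its solution is the exact number of domains. The estimator is not told the graph, the signs or the groups.

## 2 Preliminaries

There are $m+1$ domains, and the data generation process is

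$$x=g(z)\in\mathbb R^D,\qquad p_u(z)=\prod_{i=1}^n p_{u,i}(z_i),\qquad u=0,\dots,m. \tag{1}$$

We call the coordinates $x_k$ *pixels*.

| Symbol | Description |
|---|---|
| $J$ | Jacobian of $g$ |
| $P_k$ | Parents of pixel $k$, namely $\{i:\partial_i g_k\not\equiv0\}$ |
| $F_{u,i}$ | Distribution function of $p_{u,i}$ |
| $\delta_{u,i}(t)$ | Shift $F_{u,i}^{-1}(F_{0,i}(t))-t$ |
| $z^u$ | Translation $z^0+\delta_u(z^0)$ of $z^0\sim p_0$, with law $p_u$ |

Pixel $k$ is a *pure child* of $z_i$ if $P_k=\{i\}$. We assume the following throughout.

- **A1 (Regularity).** Each $p_{u,i}$ is continuous and positive, with finite mean. The map $g$ is a $C^2$ embedding with closed image and bounded Jacobian. For $i\in P_k$, $\partial_i g_k\ne0$ almost everywhere.
- **A2 (Directed Changes).** Each $\delta_{u,i}$ vanishes either everywhere or nowhere.

Let $\tau_{u,i}\in\{0,\pm1\}$ be the sign of $\delta_{u,i}$. We call $\tau$ the *design*. Domain $u$ *moves* the set $S_u=\{i:\tau_{u,i}\neq0\}$, and a variable *moves* if some domain moves it.

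An *estimated model* $\hat\theta$ consists of a $C^1$ decoder $\hat g:\mathbb R^{\hat n}\to\mathbb R^D$ and continuous positive product densities $\hat p_u$ that satisfy A2 for some design $\hat\tau$. It *fits* if it reproduces the law of $x$ in every domain. In that case $\hat g$ takes values in the closed set $g(\mathbb R^n)$, so $h=g^{-1}\circ\hat g$ is $C^1$ and carries $\hat p_u$ to $p_u$. The model is *invertible* if $h$ is a diffeomorphism of $\mathbb R^n$. The true model is denoted by $\theta$.

**Definition 1 (Disentangled Model).** A fitting model is *disentangled* if $\hat n=n$ and $z_i=h_i(\hat z_{\pi(i)})$ for a permutation $\pi$ and strictly monotone functions $h_i$.

The sparse mixing constraint of Li et al. is $\sum_{k,j}|\partial\hat x_k/\partial\hat z_j|$. When the prior is learned, rescaling $\hat z$ drives this quantity to zero without changing the fit. Each latent variable therefore needs a unit, and we use its own shift.

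**Definition 2 (Normalized Sparse Mixing Constraint).** Let $L=\sum_{u=1}^mL_u$, where

$$L_u(\hat\theta)=\int_0^1\mathbb E\sum_{k,j}\Big|\hat\delta_{u,j}(\hat z^0_j)\;\partial_j\hat g_k\big((1-t)\hat z^0+t\hat z^u\big)\Big|\,dt. \tag{2}$$

This quantity is computed from the estimated model alone and needs no paired data.

## 3 Identifiability with the ℓ1 Sparse Mixing Constraint

We first determine when the true model minimizes $L$ (**Theorem 1**), and then give a condition under which minimizers are disentangled (**Theorem 2**). Together these yield the number of domains (**Theorem 3**), which we apply to random graphs (**Corollary 1**). All proofs are in Appendix A.

### 3.1 Exactness of the Constraint

Call domain $u$ *coherent* if there are no $k,i,i'$ and no point $z$ with

$$\tau_{u,i}\,\partial_i g_k(z)>0>\tau_{u,i'}\,\partial_{i'}g_k(z).$$

**Theorem 1 (Exactness and Coherence).** Consider the following assumption.

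- **A3 (Signs).** Either **(a)** no entry of $J$ takes both signs, or **(b)** $m=1$ and $S_1=[n]$.

(i) If A3 holds and every domain is coherent, then $L(\hat\theta)\ge L(\theta)$ for every fitting model, of any latent dimension, invertible or not.

(ii) For any $g$ and any design with an incoherent domain, there are Gaussian domains with that design for which the constraint fails. Specifically, some invertible fitting model, all of whose coordinates move, has a smaller penalty than every disentangled model.

**Intuition of the Theoretical Results.** Suppose that every latent shift brightens pixel $k$. Its contribution to $L_u(\theta)$ is then the increase in its mean, and every fitting model must pay at least that much. A model that pays no more can never darken the pixel through a shift. The penalty thus imposes sign constraints on the estimated Jacobian at every point.

**Discussion of Assumptions.** The last part of A1 holds for every real-analytic $g$. A2 covers location shifts and strictly monotone likelihood ratios, but excludes pure changes of variance. Under A3(b), $g$ need not be monotone. For example, let $x_k=f_k(r_k(z))$, where $r_k$ is nondecreasing along every shift. The domain is then coherent for arbitrary smooth scalar functions $f_k$.

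### 3.2 Subspace and Component-Wise Identifiability

Call a set $S\subseteq[n]$ *resolved* if it has two properties.

- **(R1)** The rows of $J$ belonging to pixels with no parent in $S$ have rank $n-|S|$ almost everywhere.
- **(R2)** For all disjoint $A,B\subseteq S$ with $|A|+|B|\ge2$, one of the following holds:
  - some $P_k$ meets $B$ and misses $A$;
  - two sets $P_k,P_l$ both meet $A$, both miss $B$, and satisfy $P_k\cap P_l\cap S=\emptyset$.

**Theorem 2 (Identification by the ℓ1 Constraint).** Suppose that A3 holds, that every domain is coherent, and that the following holds.

- **A4 (Resolved Changes).** The sets $S_1,\dots,S_m$ are disjoint and resolved.

Let $S=\bigcup_uS_u$, and let $\hat\theta$ be an invertible fitting model that minimizes $L$. Then at most $|S|$ of its coordinates move. If exactly $|S|$ move, then:

1. each $z_i$ with $i\in S$ is a strictly monotone function of one moving coordinate;
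2. the content $z_{\setminus S}$ is an invertible function of the coordinates that do not move;
3. $(\hat g(\hat z^0),\dots,\hat g(\hat z^m))$ has the same joint law as $(g(z^0),\dots,g(z^m))$.

Under A3(b), invertibility can be dropped: every fitting minimizer with $\hat n=n$ and all coordinates moving is disentangled.

**Intuition of the Theoretical Results.** A pixel that domain $u$ leaves alone costs the true model nothing, so a minimizer must leave it alone too. By (R1), this isolates the subspace $S_u$. Within that subspace, the sign constraints prevent correlations from cancelling. Independent pixels therefore cannot share an estimated parent, and (R2) then excludes every mixed direction.

**Discussion of Assumptions.** If each $i\in S$ has a child with no other parent in $S$, then (R2) holds. Indeed, use such a child of an element of $B$, or of two elements of $A$ if $B$ is empty. Hence *every* set is resolved when each latent variable has a pure child. The remaining pixels may be arbitrarily many, strong and densely connected. The number $|S|$ need not be known, since it is the largest number of moving coordinates among invertible minimizers.

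### 3.3 The Exact Number of Domains

Assume A3(a), and let $\sigma_{ki}$ be the sign of $\partial_i g_k$. Call $S\subseteq[n]$ *balanced* if there are signs $(\tau_i)_{i\in S}$ such that, for each pixel $k$, the products $\sigma_{ki}\tau_i$ agree for all $i\in P_k\cap S$.

Equivalently, join $i$ and $i'$ by an edge of sign $\sigma_{ki}\sigma_{ki'}$ for each common child $k$. Then $S$ is balanced exactly when it spans no cycle with negative product (Harary, 1953). The *balanced chromatic number* $\chi_b$ is the least number of balanced sets that partition $[n]$.

Consider designs that move every latent variable. Such a design *suffices* for $g$ if the following holds for all domain distributions with that design: among invertible fitting models whose coordinates all move, $L$ attains its minimum, and every minimizer is disentangled. Let $N(g)$ be the least number of domains in a sufficient design, or $\infty$ if there is none.

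**Theorem 3 (Number of Domains).** Under A3(a), $N(g)\ge1+\chi_b$. If some partition into $\chi_b$ balanced sets consists of resolved sets, then

$$N(g)=1+\chi_b .$$

In particular, equality holds whenever each latent variable has a pure child.

**Intuition of the Theoretical Results.** Take the pixels $z_i$ for all $i$, together with $z_i+z_j$ and $z_i+2z_j$ for all $i<j$. Here $N(g)=2$. Replacing $z_i+2z_j$ by $z_i-2z_j$ keeps the graph but puts every pair in conflict, so $N(g)=n+1$. No criterion based on the support of $J$ alone can therefore describe the ℓ1 estimator.

Sparsity helps by limiting the conflicts. If the signed multigraph has maximum degree $\Delta$, then $\chi_b\le\lfloor\Delta/2\rfloor+1$, independently of $n$. This follows by assigning (color, sign) pairs greedily, since each edge forbids one pair.

The count $N(g)$ is a worst case over domain distributions, and particular distributions may need fewer domains. Fitting alone never gives such a uniform guarantee for $n\ge2$, because every rotation fits Gaussian mean shifts.

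### 3.4 Special Case with Random Mixing Procedures

**Corollary 1 (Graphs without Pure Children).** Let $s\ge2$ and $n\ge20s$. Let each pixel choose $s$ parents uniformly at random, independently of the others. Each statement below holds with probability at least $1-n^{-2}$, simultaneously for all $g$ that satisfy A1 and have the sampled pattern.

(a) If $D\ge3\cdot5^s\,n\log(2n)$, then $[n]$ is resolved. Hence two domains suffice whenever the second is coherent and moves every variable.

(b) If the edges have independent uniform signs and $D\ge4^sn^{3/2}\log(2n)$, then

$$N(g)=1+\chi_b\ \ge\ 1+\min\Big\{n,\ \frac{D}{8n\log(2n)}\Big\}.$$

For fixed $s$, the order $n\log n$ in (a) is optimal, since that many pixels are needed for every latent variable to have a child.

## 4 Consequences for the Generative Model Framework

In practice the constraint is added to a fitting loss. With a Wasserstein loss, this introduces no bias. Let $W_u$ be the 1-Wasserstein distance, with ℓ1 cost, between the true and estimated laws of $x$ in domain $u$.

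**Proposition 1 (Exact Penalization).** Suppose that A3(a) holds, that every domain is coherent, and that $0<\alpha<1/m$. The minimizers of $\sum_{u=0}^mW_u+\alpha L$ over all estimated models are exactly the fitting models with

$$L(\hat\theta)=L(\theta)=\sum_{u=1}^m\big\|\mathbb E[x\mid u]-\mathbb E[x\mid 0]\big\|_1 .$$

Global optimality of a fitted model can thus be checked against the mean images of the domains. The next result shows that the exponent, the normalization and the requirement on moving coordinates all matter.

**Proposition 2 (Failure of the Alternatives).** Let $x=(z_1,\,2z_2,\,3z_1+3z_2)$, with domains $\mathcal N(0,I)$ and $\mathcal N((1,1),I)$, so that Theorem 2 applies. An entangled model with two moving coordinates beats the true model in each of these cases:

- the summands of (2) are raised to any positive power $q\neq1$;
- the unweighted ℓ1 norm is used, with $\hat p_0$ fixed to be standard Gaussian.

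Moreover, an entangled model with one moving coordinate ties with the true model under $L$.

By the last statement, selecting the minimizer with the fewest changing coordinates can destroy disentanglement. One should select the minimizer with the most.

## 5 Conclusion

For the normalized ℓ1 sparse mixing constraint, the number of domains is set by sign conflicts among latent variables that share a child. The lower bound $1+\chi_b$ holds for every signed graph, and it is attained when the color classes are resolved.

The results concern global minimizers at the population level, and we report no experiments. Resolvedness is only a sufficient condition for uniqueness, and it is aimed at data with more pixels than latent variables. Proposition 2 also shows that a stability guarantee would need the estimated shifts to stay away from zero.

## Appendix A: Proof

### A.1 Auxiliary Results

**Lemma 1.** Let $f\in C^2(\mathbb R^n)$ satisfy $\partial_if\,\partial_jf\ge0$ for all $i,j$. Then there is $\psi\in C^1$ with $\partial_i\psi=|\partial_if|$ for all $i$. In particular, $\nabla\psi=\pm\nabla f$ at each point.

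*Proof.* The functions $w_i=|\partial_if|$ are locally Lipschitz. On the open set where $\nabla f\ne0$, we have $w=\eta\nabla f$, where $\eta=\operatorname{sign}\sum_i\partial_if$ is locally constant. So $\partial_jw_i=\partial_iw_j$ there.

At all other points each $w_i$ attains its minimum, so its gradient vanishes wherever it exists. Hence $\partial_jw_i=\partial_iw_j$ almost everywhere, and therefore in the sense of distributions. The Poincaré lemma gives $w=\nabla\psi$, and $\psi$ is $C^1$ because $w$ is continuous. ∎

We use Harris's inequality: two bounded, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance (Harris, 1960; Esary et al., 1967). The next lemma is its standard equality case.

**Lemma 2.** Let $Y$ have a positive product density on $\mathbb R^N$. Let $f_1,f_2\in C^1$ be coordinatewise nondecreasing, with $f_1(Y)$ and $f_2(Y)$ independent. Then for each $j$, either $\partial_jf_1\equiv0$ or $\partial_jf_2\equiv0$.

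*Proof.* Composing with $\arctan$, we may assume that both functions are bounded. Put $\bar f_r(t)=\mathbb E[f_r(Y)\mid Y_j=t]$, and let $Y_j'$ be an independent copy of $Y_j$. Harris's inequality, applied conditionally on $Y_j$, gives

$$0=\operatorname{Cov}(f_1,f_2)\ge\tfrac12\,\mathbb E\big[(\bar f_1(Y_j)-\bar f_1(Y_j'))(\bar f_2(Y_j)-\bar f_2(Y_j'))\big].$$

Suppose that neither derivative vanishes identically. Then both $\bar f_r$ are nondecreasing and nonconstant. The product is nonnegative, and it is positive when $Y_j$ and $-Y_j'$ are large, a contradiction. ∎

We also use the following fact. Suppose that a continuous strictly monotone function $\rho$ carries $\hat p_{0,j}$ to $p_{0,i}$ and $\hat p_{u,j}$ to $p_{u,i}$. Since there is only one increasing map carrying $p_{0,i}$ to $p_{u,i}$,

$$\rho(\hat z_j^u)=\rho(\hat z_j^0)+\delta_{u,i}\big(\rho(\hat z_j^0)\big). \tag{3}$$

### A.2 Proof of Theorem 1

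**Part (i).** Fix $u$. Call $\psi_k\in C^1(\mathbb R^n)$ a *potential* for pixel $k$ if

$$\nabla\psi_k(z)=\pm\nabla g_k(z)\ \text{ at each } z,\qquad \tau_{u,i}\,\partial_i\psi_k\ge0\ \text{ for all } i .$$

Potentials exist. Under A3(a), apply coherence at a point where all edge derivatives are nonzero. It shows that $g_k$ or $-g_k$ is a potential. Under A3(b), reflect the coordinates so that all $\tau_{1,i}=1$ and apply Lemma 1. If $P_k\cap S_u=\emptyset$, both $g_k$ and $-g_k$ are potentials. Every potential is Lipschitz, hence integrable under each $p_u$.

For a fitting model, put $\phi_k=\psi_k\circ h$ and

$$b_{kj}(t,y)=\hat\delta_{u,j}(y_j)\;\partial_j\phi_k\big(y+t\hat\delta_u(y)\big).$$

By the chain rule, $|\partial_j\phi_k|=|\partial_j\hat g_k|$, so the summands of (2) are $|b_{kj}(t,\hat z^0)|$. Moreover,

$$\int_0^1\sum_jb_{kj}(t,\hat z^0)\,dt=\phi_k(\hat z^u)-\phi_k(\hat z^0).$$

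Write $|b|=b+2b^-$, where $b^-=\max(-b,0)$. Since $h(\hat z^u)\sim p_u$,

$$L_u(\hat\theta)=\sum_k\big(\mathbb E_{p_u}\psi_k-\mathbb E_{p_0}\psi_k\big)+2\int_0^1\mathbb E\sum_{k,j}b_{kj}^-(t,\hat z^0)\,dt. \tag{4}$$

The first term does not depend on the model, and the second vanishes for the true model. Summing over $u$ proves (i).

For a minimizer, the second term vanishes for every $u$. Since $b_{kj}$ is continuous and $\hat p_0>0$, we get $b_{kj}\ge0$ everywhere. Setting $t=0$ gives

$$\hat\tau_{u,j}\;\partial_j(\psi_k\circ h)\ge0\quad\text{everywhere, for every potential }\psi_k\text{ of domain }u. \tag{5}$$

**Part (ii).** Say that domain 1 is incoherent. Take $p_u=\mathcal N(\mu_u,I)$ with $\mu_0=0$, $\mu_1=\varepsilon\tau_1$, and $\mu_u=\varepsilon^2\tau_u$ for $u\ge2$.

For an orthogonal matrix $Q$ with columns $q_j$, let $\hat\theta_Q$ have decoder $g(Q\,\cdot)$ and densities $\mathcal N(Q^\top\mu_u,I)$. This model fits and is invertible. By bounded convergence, as $\varepsilon\to0$,

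$$L(\hat\theta_Q)/\varepsilon\ \longrightarrow\ \Lambda(Q):=\sum_j|q_j^\top\tau_1|\;\mathbb E\|J(z^0)q_j\|_1 .$$

If $q_1$ is parallel to $\tau_1$, then

$$\Lambda(Q)=\mathbb E\|J(z^0)\tau_1\|_1<\sum_{i\in S_1}\mathbb E\|\partial_ig(z^0)\|_1=\Lambda(I).$$

The inequality is strict because incoherence causes cancellation on an open set. As $\Lambda$ is continuous, we can fix a nearby $Q$ with $\Lambda(Q)<\Lambda(I)$ and $q_j^\top\tau_1\neq0$ for all $j$. All coordinates of $\hat\theta_Q$ then move.

Now take any disentangled model, and put $z^0=h(\hat z^0)$. By (3), $h$ maps the segment from $\hat z^0$ to $\hat z^1$ to a coordinatewise monotone path from $z^0$ to $z^0+\varepsilon\tau_1$. Hence

$$L(\hat\theta)/\varepsilon\ \ge\ \sum_{i\in S_1}\mathbb E\min_{\|z-z^0\|_\infty\le\varepsilon}\|\partial_ig(z)\|_1 .$$

The right side does not depend on the model and tends to $\Lambda(I)$. Any sufficiently small $\varepsilon$ proves the claim. ∎

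### A.3 Proof of Theorem 2

For a fixed domain $u$, reflect coordinates so that the nonzero entries of $\tau_u$ and $\hat\tau_u$ equal $1$. Write $z=(c,v)$ with $v=z_{S_u}$, and choose potentials $\psi_k$ for this domain. Then $\partial_i\psi_k=|\partial_ig_k|$ for $i\in S_u$.

Call $c$ *regular* if all edge derivatives are nonzero at $(c,v)$ for almost every $v$. By A1 and Fubini's theorem, almost every $c$ is regular.

**Lemma 3.** Let $c$ be regular and let $S_u$ satisfy (R2). Let $f:\mathbb R^N\to\mathbb R^{S_u}$ be a $C^1$ map carrying a positive product density to $\prod_{i\in S_u}p_{0,i}$. Suppose that every $\phi_k=\psi_k(c,f(\cdot))$ is coordinatewise nondecreasing. Then $f$ is coordinatewise nondecreasing, and each input coordinate enters at most one $f_i$.

*Proof.* For almost every $y$, all edge derivatives are nonzero at $(c,f(y))$. Fix such a $y$ and an index $j$. Put $a=\partial_jf(y)$, $A=\{i:a_i>0\}$ and $B=\{i:a_i<0\}$. Then

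$$0\le\partial_j\phi_k(y)=\sum_{i\in P_k\cap S_u}|\partial_ig_k|\,a_i ,$$

and all the coefficients are positive.

Suppose that $|A|+|B|\ge2$. The first alternative of (R2) makes one of these sums negative, which is impossible. The second gives pixels $k,l$ with $\partial_j\phi_k(y)>0$ and $\partial_j\phi_l(y)>0$. However, $\psi_k(c,\cdot)$ and $\psi_l(c,\cdot)$ depend on disjoint coordinates of $v$, so $\phi_k$ and $\phi_l$ are independent. This contradicts Lemma 2.

So $a$ has at most one nonzero entry $a_i$. Since $g$ is an embedding, $z_i$ has a child, and the displayed inequality forces $a_i>0$. Thus $\partial_jf\ge0$ almost everywhere, hence everywhere. Applying Lemma 2 to each pair $f_i,f_{i'}$ completes the proof. ∎

**Step 1: counting the moving coordinates.** Let $\hat S_u$ be the set of estimated coordinates moved by domain $u$. If $P_k\cap S_u=\emptyset$, then (5) applies to both $\pm g_k$. Hence $\partial_j(g_k\circ h)=0$ for $j\in\hat S_u$. By (R1) and continuity,

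$$\partial_jh_i\equiv0\qquad\text{for } j\in\hat S_u,\ i\notin S_u. \tag{6}$$

The columns of the Jacobian of $h$ are linearly independent, so $|\hat S_u|\le|S_u|$. Since the $S_u$ are disjoint, at most $|S|$ coordinates move. Assume from now on that exactly $|S|$ move. Then the $\hat S_u$ are disjoint and $|\hat S_u|=|S_u|$.

**Step 2: subspace identification.** Fix $u$ and write $\hat z=(\hat c,\hat v)$ with $\hat v=\hat z_{\hat S_u}$. By (6), $h(\hat c,\hat v)=(H(\hat c),f(\hat c,\hat v))$.

The Jacobian of $h$ is invertible and block triangular with square diagonal blocks. So $H$ is a local diffeomorphism, and it is onto because $h$ is. The set

$$h^{-1}(\{c\}\times\mathbb R^{S_u})=H^{-1}(c)\times\mathbb R^{\hat S_u}$$

is connected, while $H^{-1}(c)$ is discrete. Hence $H^{-1}(c)$ is a single point, and $H$ is a diffeomorphism.

In domain 0, $v$ is independent of $c$, hence of $\hat c$. The same is true of $\hat v$. So for almost every $\hat c$, the map $f(\hat c,\cdot)$ carries the law of $\hat v$ to the law of $v$.

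**Step 3: component-wise identification.** By (5) and Step 2, Lemma 3 applies to $f(\hat c,\cdot)$ for almost every $\hat c$. By continuity, $\partial f/\partial\hat v$ is everywhere nonnegative, with at most one nonzero entry per column. Being invertible, it has the pattern of a permutation matrix. This pattern is locally constant, hence constant.

Thus $f_i(\hat c,\cdot)$ is an increasing function of a single coordinate $\hat z_{\pi(i)}$. For almost every $\hat c$ it carries $\hat p_{0,\pi(i)}$ to $p_{0,i}$, so it equals $F_{0,i}^{-1}\circ\hat F_{0,\pi(i)}$. By continuity this holds for all $\hat c$, which proves claim 1.

By (6), $z_{\setminus S}$ does not depend on the moving coordinates. So the bijection $h$ is a product of a map on the moving coordinates and a map on the others, which gives claim 2. Equation (3) then gives $h(\hat z^u)=h(\hat z^0)+\delta_u(h(\hat z^0))$ for all $u$, and claim 3 follows.

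**Step 4: decoders that are not invertible.** Assume A3(b), with $\hat n=n$ and all estimated coordinates moving. By (5), Lemma 3 applies directly to $f=h$. The $n$ functions $h_i$ are nonconstant and depend on disjoint subsets of $n$ coordinates, so each depends on exactly one. Each is nondecreasing, and it has no flat interval because $p_{0,i}$ has no atom. ∎

### A.4 Proof of Theorem 3

Suppose that a design with $m+1$ domains suffices. By Theorem 1(ii), every domain is coherent. Evaluating coherence at a point where all edge derivatives are nonzero shows that each $S_u$ is balanced. These sets cover $[n]$, and subsets of balanced sets are balanced. Hence $m\ge\chi_b$.

Conversely, take a partition into $\chi_b$ balanced and resolved sets. Let domain $u$ move the $u$-th set, in the directions that witness its balance. Every domain is then coherent and A4 holds. By Theorem 1(i) the true model is a minimizer, and by Theorem 2 every invertible minimizer whose coordinates all move is disentangled.

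Finally, suppose that each latent variable has a pure child. The pure children of the variables outside $S$ give (R1), and (R2) was checked in Section 3.2. ∎

### A.5 Proof of Corollary 1

Put $\lambda=\log(2n)$, and draw the parents of each pixel in order. There are at most $(2n)^r/r!$ vectors in $\{0,\pm1\}^n$ with $r$ nonzero entries.

**Part (a).** Property (R1) is vacuous for $S=[n]$. Let $V\subseteq T\subseteq[n]$ with $|T|\ge n/4-1$. A given parent set meets $V$ and lies in $T$ with probability at least

$$\frac{|V|}{n}\Big(\frac{n/4-s}{n}\Big)^{s-1}\ge\frac{|V|}{n}\,5^{1-s}.$$

Fix disjoint $A,B$ with $r=|A|+|B|\ge2$.

- If $|B|\ge|A|$, one such pixel for $V=B$ and $T=[n]\setminus A$ gives the first alternative of (R2).
- If $|A|>|B|$, split $[n]\setminus B$ into sets $T_1,T_2$ of size at least $n/4-1$, each containing at least $\lfloor|A|/2\rfloor\ge r/6$ elements of $A$. One such pixel for each pair $(V,T)=(A\cap T_e,T_e)$ gives the second alternative.

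So (R2) fails for $(A,B)$ with probability at most $2\exp(-Dr5^{1-s}/(6n))\le2(2n)^{-2r}$. The union bound gives $\sum_{r\ge2}2(2n)^{-r}/r!\le n^{-2}$. Theorems 1 and 2 give the remaining claim.

**Part (b).** Let $b=\max\{1,\lfloor8n^2\lambda/D\rfloor\}$, so that $b\le\sqrt n/2$.

*Balanced sets are small.* Fix a set of size $r=b+1$ and signs on it. The first two parents of a pixel lie in this set and conflict with probability

$$\frac{r(r-1)}{2n(n-1)}\ge\frac{r^2}{4n^2}.$$

Since $r>8n^2\lambda/D$, the probability that no pixel does so is at most $(2n)^{-2r}$. Thus, except with probability $(2n)^{-2}$, every balanced set has size at most $b$. This gives $\chi_b\ge n/b$, and hence the stated inequality.

*Small sets are resolved.* Fix $S$ with $|S|\le b$, and a sign vector $w$ whose support $V$ is disjoint from $S$ and has size $r\ge1$. Call pixel $k$ a *witness* if $P_k$ misses $S$ and meets $V$, and the products $\sigma_{ki}w_i$ agree on $P_k\cap V$.

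Since $n-b-s\ge n/2$, each pixel is a witness with probability at least $(r/n)\,2^{1-s}\,2^{1-s}$. The assumption on $D$ gives $D\ge4^sn\lambda$ and $D^2\ge8\cdot4^sn^3\lambda^2$. Therefore

$$D\,4^{1-s}/n\ \ge\ 4b\lambda\ \ge\ (b+3)\lambda .$$

There are at most $(2n)^b$ sets $S$. So some pair $(S,w)$ lacks a witness with probability at most

$$\sum_{r\ge1}\frac{(2n)^{b+r-r(b+3)}}{r!}\le(e-1)(2n)^{-2}.$$

Suppose that all witnesses exist. For $a\ne0$ supported outside $S$, a witness $k$ for $(S,\operatorname{sign}a)$ has $(Ja)_k\ne0$ wherever the edge derivatives are nonzero. This is (R1). For $i\in S$, a witness for $(S\setminus\{i\},e_i)$ is a child of $z_i$ with no other parent in $S$, which gives (R2).

Except with probability $e(2n)^{-2}\le n^{-2}$, every balanced set is therefore resolved, and Theorem 3 applies. ∎

### A.6 Proofs of the Propositions

*Proposition 1.* Taking $\psi_k=\pm g_k$ in (4) gives the formula for $L(\theta)$. A model with a finite objective has finite means in pixel space, and

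$$L_u(\hat\theta)\ge\big\|\mathbb E\hat g(\hat z^u)-\mathbb E\hat g(\hat z^0)\big\|_1\ge L_u(\theta)-W_u-W_0 .$$

Its objective is thus at least $\alpha L(\theta)+(1-\alpha m)\sum_uW_u$. The true model attains $\alpha L(\theta)$, so a model is optimal exactly when it fits and has penalty $L(\theta)$. ∎

*Proposition 2.* Use the model $\hat\theta_Q$ from Appendix A.2, where $Q$ is the rotation by $\omega\in[0,\pi/4]$. Its shifts are $\mu_\pm=\cos\omega\pm\sin\omega$, and both are positive for $\omega<\pi/4$. With exponent $q$, its penalty is

$$\Phi_q(\omega)=\mu_+^q\big(\cos^q\omega+2^q\sin^q\omega\big)+\mu_-^q\big(\sin^q\omega+2^q\cos^q\omega\big)+3^q\big(\mu_+^{2q}+\mu_-^{2q}\big).$$

- For $q>1$, $\Phi_q'(0)=q(1-2^q)<0$.
- For $q<1$, $\Phi_q(\pi/4)=1+2^q+6^q<1+2^q+2\cdot3^q=\Phi_q(0)$.
- The unweighted ℓ1 norm is $9$ at $\omega=0$ and $6\sqrt2<9$ at $\omega=\pi/4$.

The last two inequalities persist for $\omega$ slightly below $\pi/4$. Finally, $\Phi_1(\pi/4)=\Phi_1(0)=9$, and only one coordinate moves at $\omega=\pi/4$. ∎

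## Appendix B: Related Works

**Sparse mixing procedures.** The guarantees of Zheng et al. (2022; 2026) and Li et al. (2025) constrain the number of nonzero Jacobian entries. Shrestha et al. (2026) identify a domain translation by ℓ0 minimization and one aligned pair, and then train with an ℓ1 surrogate. Rhodes & Lee (2021) proposed the ℓ1 Jacobian penalty for disentanglement. Pure children appear as anchor features in Moran et al. (2022).

The closest guarantee we know for a continuous criterion is that of Nguyen & Fu (2025). They maximize the Jacobian volume under row-wise ℓ1 constraints. Their result needs only one domain, but assumes that the gradients are quantitatively well spread. Our conditions concern signs, supports and ranks, and come with a matching lower bound.

**Few domains.** Montagna & Locatello (2026) identify triangular mixing procedures from three environments. Theorem 2 uses two domains in the coherent case, for a different class of mixing procedures, and places no structural restriction on the estimated decoder. Generating all domains from shared noise, and asking for their joint distribution, follows Xie et al. (2023).

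**Mathematical tools.** Identity (4) adapts the Kantorovich potential argument from optimal transport (Villani, 2009). Reading latent structure from independent pairs of measurements is related to the clique covers of Markham & Grosse-Wentrup (2020). Signed graph coloring was developed by Zaslavsky (1982), and the witnesses in Appendix A.5 are the usual test for sign patterns that force full rank (Brualdi & Shader, 1995). Coleman & Moré (1983) color the columns of a sparse Jacobian so that variables perturbed together share no row. Theorem 3 allows them to share rows, provided their effects have the same sign.
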